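\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}

\title{Energy optimization at small exponents and rigidity of the round sphere in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a round sphere, the uniform measure maximizes the expected $\delta$-th power of the geodesic distance for $0<\delta\le 1$. We prove that for every $\delta>0$, round spheres are the only closed Riemannian manifolds of dimension $n\ge 2^{1/\delta}$ on which this energy can have a maximizer with full support. In these dimensions, they are also the only closed manifolds that can carry a fractional Brownian field with Hurst index $\delta/2$. The proof attaches two vector fields to the cut locus and bounds $\delta$ in terms of their Lie brackets. For compact homogeneous manifolds of any dimension $n\ge2$, we settle all positive exponents: the uniform measure is a maximizer exactly for round spheres with $\delta\le1$ and for the round projective plane with $\delta\le 1/2$.
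\end{abstract}

\maketitle

\section{Introduction}

Given a closed Riemannian manifold $M$ with geodesic distance $d$, and an exponent $\delta>0$, consider the problem of maximizing
\begin{equation}\label{energy}
G_\delta(\mu):=\int_M\int_M d(x,y)^\delta\,d\mu(x)\,d\mu(y)
\end{equation}
over Borel probability measures. On a round sphere, Bilyk, Dai and Matzke \cite{BDM} showed that the maximizer is uniform for $\delta<1$ and collapses to two antipodal points for $\delta>1$. Tan \cite{Tan} derived the uniform phase from the signs of the Taylor coefficients of $(\arccos t)^\delta$, by an argument in which the dimension plays no role. In this paper, we ask which other manifolds have a phase in which mass spreads over the whole space. Such a phase requires $d^\delta$ to have negative type, which is also the condition for $M$ to carry a fractional Brownian field with Hurst index $\delta/2$. This condition becomes weaker as $\delta$ decreases, so small exponents are the hardest to rule out.

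Our main result is that in high dimensions, any fixed positive exponent singles out the round sphere. More precisely, we define integers $m_n\ge 1+\log_2 n$, and prove that if $M$ is closed of dimension $n\ge2$ and $d^\delta$ has negative type for some $\delta>1/m_n$, then $M$ is isometric to a round sphere. No assumption is made on curvature, topology or symmetry. If $M$ is only complete, the one further possibility is that it has no cut points. The same conclusion holds if $\exp(-c\,d^\delta)$ is positive definite for a single $c>0$. The special case $\delta=1$ is covered in every dimension $n\ge 2$, and answers the question in the title of Kokkendorff's paper \cite{Kok}.

Next, we consider compact homogeneous manifolds of dimension $n\ge2$, where the uniform measure is always a critical point of \eqref{energy}. Here we are able to treat every $\delta>0$. Apart from round spheres, the only such manifold with a uniform phase is the round projective plane, and there the phase ends exactly at $\delta=1/2$. This also shows that the threshold $1/m_2=1/2$ is sharp. We do not know whether our threshold is sharp for any $n\ge3$.

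Both results come from comparing the singularity of $d^\delta$ on the cut locus with its singularity on the diagonal. A first comparison shows that cut loci have dimension less than two. When $n\ge 3$ and $M$ is not round, this forces a rigid structure: geodesics refocus in round $(n-2)$-spheres along curves. The singular part of the kernel then behaves like an average over these curves, whose smoothing power is governed by the brackets of two vector fields. Two vector fields need long brackets to span a space of large dimension, and this is what makes $\delta$ small.

Section 2 bounds the dimension of the cut locus. Section 3 contains the structure theorem and the bracket estimate. Sections 4 and 5 apply them to general and to homogeneous manifolds respectively, and Section 6 describes what is left open.

\section{Negative type and the dimension of the cut locus}

Throughout, $M$ is a smooth, connected, complete Riemannian manifold without boundary, of dimension $n\ge2$. The word \emph{round} means of constant positive curvature. We work with a class of kernels that contains the powers of the distance.

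\begin{definition}
A \emph{profile of order $\delta>0$} is a continuous function $f$ on $[0,\infty)$ that is smooth with $f'>0$ on $(0,\infty)$, and satisfies $|f^{(j)}(r)|\le C_jr^{\delta-j}$ for all $j\ge0$ and $0<r\le1$. The kernel $K(x,y)=f(d(x,y))$ has \emph{negative type} if
\[
B(\mu,\nu):=-\iint K\,d\mu\,d\bar\nu
\]
is positive semidefinite on finitely supported measures of total mass zero.
\end{definition}

Both $r^\delta$ and $1-\exp(-cr^\delta)$ are profiles of order $\delta$. If $K$ has negative type, then by continuity $B$ is positive semidefinite on all compactly supported complex measures of total mass zero. For such measures,
\begin{equation}\label{CS}
|B(\mu,\nu)|^2\le B(\mu,\mu)B(\nu,\nu).
\end{equation}
In any sufficiently small coordinate ball, $d^2$ is smooth and comparable to $|x-y|^2$, and $|\partial_x^\alpha d^2|\le C_\alpha|x-y|^{2-|\alpha|}$. The chain rule therefore gives
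\begin{equation}\label{diag}
|\partial_x^\alpha K(x,y)|\le C_\alpha|x-y|^{\delta-|\alpha|}\qquad(x\ne y)
\end{equation}
in such a ball. We fix an integer $N>n+\delta$ for use with this estimate.

\begin{notation}
For a vector $a$ in the unit tangent bundle $SM$, let $\gamma_a$ be the geodesic with initial velocity $a$. For $p\neq q$, let $\Gamma(p,q)\subset S_pM$ be the compact set of initial velocities of minimizing geodesics from $p$ to $q$. For $a\in\Gamma(p,q)$, write $\hat a\in S_qM$ for the final velocity. Let $\Sigma_p$ be the set of $q$ for which $\Gamma(p,q)$ has more than one element, and let $\dim\Sigma_p$ be its Hausdorff dimension.
\end{notation}

We shall use the first variation formula in the following form. If $p_h,q_h$ are smooth curves leaving $p\ne q$ with velocities $v,w$, then as $h\downarrow0$,
\begin{equation}\label{firstvar}
d(p_h,q_h)=d(p,q)+h\min_{a\in\Gamma(p,q)}\big(\ip{\hat a,w}-\ip{a,v}\big)+o(h).
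\end{equation}
For the upper bound, apply the triangle inequality through the midpoint $o$ of $\gamma_a$, and note that $d$ is smooth near $(p,o)$ and $(o,q)$. For the lower bound, do the same with midpoints of minimizing geodesics from $p_h$ to $q_h$, along convergent subsequences.

\begin{lemma}[Dimension]\label{lem:dim}
Let $f$ be a profile of order $\delta$ such that $K$ has negative type, and let $p\in M$. If $\delta\le1$, then $\dim\Sigma_p\le2-2\delta$. If $\delta>1$, then $\Sigma_p$ is empty.
\end{lemma}

\begin{proof}
It suffices to consider the points $q\in\Sigma_p$ in a compact subset of a coordinate ball where \eqref{diag} holds. For $v$ in a fixed orthonormal basis of $T_pM$, put $p_h=\exp_p(hv)$ and $u_h=K(p_h,\cdot)-K(p,\cdot)$. By \eqref{firstvar}, for $w\in\R^n$ we have
\[
\lim_{h\downarrow0}\frac{u_h(q+hw)}{h}=f'(d(p,q))\Psi(w),\qquad
\Psi(w):=\min_a\big(\ip{\hat a,w}-\ip{a,v}\big)-\min_a\ip{\hat a,w},
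\]
with both minima over $\Gamma(p,q)$. The function $\Psi$ is continuous and bounded. For each $a\in\Gamma(p,q)$ we have $\Psi(-t\hat a)\to-\ip{a,v}$ as $t\to\infty$, because the minimizers converge to $a$. Since $q\in\Sigma_p$, there are therefore a basis vector $v$ and $w_0,w_1\in\mathbb{Q}^n$ with $\Psi(w_0)\ne\Psi(w_0+w_1)$. A bounded nonconstant sequence is not a polynomial, so some $N$-th difference of $k\mapsto\Psi(w_0+kw_1)$ is nonzero. After shifting $w_0$, we may assume it is the one starting at $k=0$.

Write $[x]$ for the unit mass at $x$, and set
\[
\nu_{q,h}=\sum_{k=0}^N(-1)^k\binom Nk\,[q+h(w_0+kw_1)].
\]
We have shown that the points under consideration are covered by countably many sets $E$, indexed by $(v,w_0,w_1,j)$, such that $|\int u_h\,d\nu_{q,h}|\ge h/j$ for all $q\in E$ and $0<h<1/j$.

Fix $E$, and let $q_1,\dots,q_P\in E$ be $h$-separated, with $h$ small. Using \eqref{diag} with $\alpha=0$ for nearby pairs and with $|\alpha|=N$ for the others, we get
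\[
|B(\nu_{q_i,h},\nu_{q_l,h})|\le Ch^\delta\big(1+|q_i-q_l|/h\big)^{\delta-N}.
\]
As $N-\delta>n$, the measure $\nu=\sum_i\pm\nu_{q_i,h}$ satisfies $B(\nu,\nu)\le CPh^\delta$ for any choice of signs. The measure $\mu=[p_h]-[p]$ satisfies $B(\mu,\mu)=2f(h)\le Ch^\delta$, and we can choose the signs so that $|B(\mu,\nu)|\ge Ph/j$. Now \eqref{CS} gives $P\le Ch^{2\delta-2}$. Hence $E$ has upper box dimension at most $2-2\delta$ if $\delta\le1$, and is empty if $\delta>1$.
\end{proof}

A small singular set cannot separate the minimizing geodesics into two families.

\begin{lemma}[Connectedness]\label{lem:conn}
If $\dim\Sigma_p<n-1$, then $\Gamma(p,q)$ is connected for every $q\neq p$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma(p,q)$ is covered by disjoint open sets $O_1,O_2\subset S_pM$ and meets both. For $y$ in a small coordinate ball $U$ around $q$, we have $\Gamma(p,y)\subset O_1\cup O_2$. The sets $U_i=\{y\in U:\Gamma(p,y)\subset O_i\}$ are disjoint and open. They are nonempty, since they contain points just before $q$ on the respective geodesics. The rest of $U$ lies in $\Sigma_p$. Thus every segment joining $U_1$ to $U_2$ meets $\Sigma_p$. Using a family of parallel segments, we see that some projection of $\Sigma_p\cap U$ to $\R^{n-1}$ has interior points, a contradiction.
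\end{proof}

\section{Ridges and the bracket test}

For $\delta\le1/2$, Lemma \ref{lem:dim} permits one-dimensional cut loci. In this section, we first determine the shape of the distance function near them, and then find a much stronger test for negative type.

\begin{definition}
A \emph{ridge} through $(p,q)$, where $p\ne q$, is an $(n+1)$-dimensional submanifold $Z\subset M\times M$ containing $(p,q)$ with the following two properties. First, both projections $Z\to M$ are submersions. Second, in any coordinates $(z,\psi)\in\R^{n+1}\times\R^{n-1}$ in which $Z=\{\psi=0\}$, we have near $(p,q)$
\begin{equation}\label{ridge}
d(z,r\vartheta)=d(z,0)+rW(z,r,\vartheta),\qquad W(z,0,\vartheta)=b(z)\cdot\vartheta-|A(z)\vartheta|.
\end{equation}
Here $r\ge0$, $\vartheta\in S^{n-2}$, the function $W$ is smooth up to $r=0$, $b$ is a smooth vector function, and $A$ is a smooth invertible matrix function.
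\end{definition}

Let $\tau(a)\in(0,\infty]$ denote the cut time of $\gamma_a$, which is continuous on $SM$. When it is finite, put $\Phi(a)=(\gamma_a(0),\gamma_a(\tau(a)))$. We need the solution of Blaschke's wiedersehen problem, due to Green \cite{Green} for $n=2$, and to Berger, Kazdan, Weinstein and Yang in general \cite[Appendices D and E]{Besse}, \cite{Yang}: \emph{a closed Riemannian manifold in which the cut locus of each point is a single point, at a distance independent of the point, is a round sphere.}

\begin{theorem}[Structure]\label{thm:structure}
Suppose that $M$ has a cut point, that it is not a round sphere, and that $\dim\Sigma_p<\min(2,n-1)$ for every $p$. Then $n\ge3$, and there is a nonempty open set $\U\subset SM$, invariant under isometries and under $a\mapsto-\hat a$, such that:
\begin{enumerate}
\item[a)] $\tau$ is finite and smooth on $\U$, and $\Phi$ has constant rank $n+1$ there.
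\item[b)] For $(p,q)\in\Phi(\U)$, the set $\Gamma(p,q)$ is a round $(n-2)$-sphere contained in $\U$.
\item[c)] For $(p,q)\in\Phi(\U)$, the map $\Phi$ takes a neighborhood of $\Gamma(p,q)$ onto a ridge $Z$ through $(p,q)$. For each $(v,w)\in T_{(p,q)}Z$ and every $a\in\Gamma(p,q)$, the derivative of $d|_Z$ along $(v,w)$ equals $\ip{\hat a,w}-\ip{a,v}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $a\in S_pM$ with $\tau(a)<\infty$, let $\mathcal K_a\subset a^\perp$ be the kernel of $D\exp_p$ at $\tau(a)a$. Let $\kappa$ be the least value of $\dim\mathcal K_a$ over all such $a\in SM$, and let $\U$ be the set where it is attained. This set is open and has the stated invariance. If $\kappa=0$ and $a\in\U$, then the cut point $q$ of $\gamma_a$ is not conjugate to $p$. In that case $a$ is isolated in $\Gamma(p,q)$ and is not its only element, contradicting Lemma \ref{lem:conn}. So $\kappa\ge1$.

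\emph{Step 1: the cut time is smooth on $\U$.} Fix $a_0\in\U$ and put $\ell=\tau(a_0)$. For $(a,t)$ near $(a_0,\ell)$, let $\Lambda(a,t)$ be the Hessian of $d(\gamma_a(0),\cdot)+d(\cdot,\gamma_a(t))$ at $\gamma_a(\ell/2)$, restricted to the normal space of the geodesic. It depends smoothly on $(a,t)$. Its value on a vector $u$ is the index form of the broken Jacobi field $J$ with $J(0)=J(t)=0$ and $J(\ell/2)=u$, and the $t$-derivative of this value is $-|J'(t)|^2$. Hence $\partial_t\Lambda$ is negative definite. At $t=\tau(a)$, the form is positive semidefinite, and its kernel corresponds to the unbroken fields and so has dimension $\kappa$. The sum of the $\kappa$ lowest eigenvalues of $\Lambda$ is therefore smooth near $(a_0,\ell)$, has negative $t$-derivative, and vanishes at $t=\tau(a)$. The implicit function theorem shows that $\tau$ is smooth. Consequently $\mathcal K$ is a smooth distribution on $\U$, tangent to the spheres $S_pM$.

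\emph{Step 2: $\kappa=n-2$.} Let $a(s)$ be a curve in $\U\cap S_pM$ tangent to $\mathcal K$. The curve of cut points $\exp_p(\tau(a(s))a(s))$ has speed $|\frac{d}{ds}\tau(a(s))|$. If this derivative were positive near $s=0$, then following $\gamma_{a(0)}$ to its cut point and continuing along this curve would give a path of length $\tau(a(s))$ to a point at distance $\tau(a(s))$ from $p$. Such a path is a geodesic, so $\gamma_{a(0)}$ would minimize past its cut time. It follows that $D\tau$ vanishes on $\mathcal K$.

By the Gauss lemma, the kernel of $D\Phi$ is then exactly $\mathcal K$. So the cut point map on $\U\cap S_pM$ has constant rank $n-1-\kappa$. Its fibers have positive dimension, and its image therefore lies in $\Sigma_p$. Our hypothesis gives $n-1-\kappa\le1$.

Suppose that $\kappa=n-1$. Then $\U=\{\tau<\infty\}$, and on each $\U\cap S_pM$ both $\tau$ and the cut point are locally constant. By connectedness, a point $p$ that has a cut point has just one, say $p^*$, and all geodesics from $p$ reach it at the same time $\ell_p$. Then $M$ is compact, so this applies to every $p$. Moreover $d(p,x)+d(x,p^*)=\ell_p$ for all $x$. Adding this identity for $x$ and $y$ gives $d(x,y)\le\ell_p$, so $\ell_p$ is the diameter. The wiedersehen theorem now makes $M$ a round sphere, which was excluded. Hence $\kappa=n-2\ge1$, and a) follows.

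\emph{Step 3: the fibers are round spheres.} Fix $(p,q)\in\Phi(\U)$, put $\ell=d(p,q)$, and let $\Lf$ be a component of the $(n-2)$-manifold $\Phi^{-1}(p,q)\cap\U=\Gamma(p,q)\cap\U$. By the constant rank theorem, $\Phi$ maps a neighborhood of each point of $\Lf$ onto an $(n+1)$-dimensional submanifold. The germ of this submanifold at $(p,q)$ is locally constant along $\Lf$, hence constant. Let $Z$ represent it. The first projection of $Z$ is a submersion, and $d|_Z$ is smooth because $d\circ\Phi=\tau$.

For $z=(x,y)\in Z$, define the $(n-1)$-dimensional affine space
\[
\N_z=\big\{(a,b)\in T_xM\times T_yM:\ \ip{b,w}-\ip{a,v}=D(d|_Z)(v,w)\text{ for all }(v,w)\in T_zZ\big\}.
\]
The first variation of length shows that $(a,\hat a)\in\N_{\Phi(a)}$ for $a$ near any point of $\Lf$. Let $\Pi\subset T_pM$ and $\Pi'\subset T_qM$ be the two projections of $\N_{(p,q)}$. Since $\Pi$ contains the $(n-2)$-dimensional submanifold $\Lf$ of the unit sphere, it is a hyperplane, and $S:=\Pi\cap S_pM$ is a round $(n-2)$-sphere in which $\Lf$ is open. In particular $\N_{(p,q)}\to\Pi$ is injective, which says that the second projection of $Z$ is also a submersion. After shrinking $Z$, the pairs $(a,b)\in\N_z$ with $|a|=1$ form a smooth bundle $\N^1$ of $(n-2)$-spheres over $Z$. This bundle has dimension $2n-1$, so the immersion $a\mapsto(a,\hat a)$ is a local diffeomorphism into $\N^1$ near each point of $\Lf$.

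We claim that $\Lf$ is closed in $S$. Take a curve $(p,y_s)$ in $Z$ with $y_0=q$ and velocity $(0,w)\neq0$. Trivializing $\N^1$ along it gives vectors $a_s\in S_pM$, smooth in $s$ and in $a=a_0\in S$. For $a\in\Lf$ and small $s$, we have $\exp_p(d(p,y_s)a_s)=y_s$. Therefore
\[
(D\exp_p)_{\ell a}\Big(\frac{d}{ds}\Big|_{s=0}d(p,y_s)a_s\Big)=w.
\]
By continuity this also holds for $a$ in the closure of $\Lf$. Such an $a$ lies in $\Gamma(p,q)$, has $\tau(a)=\ell$ because $q\in\Sigma_p$, and has $\hat a\in\Pi'$. Now $\ip{\cdot,w}$ is constant on $\Pi'$, and $\Pi'$ contains more than one unit vector, so no unit vector in $\Pi'$ is parallel to $w$. The image of $(D\exp_p)_{\ell a}$ thus contains the independent vectors $\hat a$ and $w$. Hence $a\in\U$, and so $a\in\Lf$.

It follows that $\Lf=S$. This set is open and closed in $\Gamma(p,q)$, and so equals $\Gamma(p,q)$ by Lemma \ref{lem:conn}. This proves b) and the formula in c). Applying the same argument at nearby $z\in Z$, we see that the fiber of $\N^1$ over $z$ is $\{(a,\hat a):a\in\Gamma(z)\}$.

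\emph{Step 4: the expansion \eqref{ridge}.} Near the midpoints of the minimizing geodesics from $p$ to $q$, the sphere of radius $\ell/2$ about $p$ is a smooth hypersurface. Parametrize it by $o(\omega,s)$, where $\omega\in S$, $s$ is small, and $o(\omega,0)=\gamma_\omega(\ell/2)$. For $(x,y)$ near $(p,q)$, every minimizing geodesic from $x$ to $y$ crosses this hypersurface. So $d(x,y)$ is the minimum of the smooth function
\[
F(x,y,\omega,s)=d(x,o(\omega,s))+d(o(\omega,s),y).
\]
At $(p,q,\omega,0)$, the Hessian in $(\omega,s)$ is the form $\Lambda(\omega,\ell)$ of Step 1. Its kernel has dimension $n-2$ and so equals $T_\omega S$. Thus $\partial_s^2F>0$, and minimizing over $s$ leaves a smooth function $\tilde F(x,y,\omega)$ with $d=\min_\omega\tilde F$.

For $z\in Z$, consider the map $\Gamma(z)\to S$ that records the coordinate $\omega$ of the crossing point. It depends smoothly on $z$ and is the identity at $(p,q)$, so it is a diffeomorphism for $z$ nearby. Hence $\tilde F(z,\omega)=d(z)$ for all $\omega$, and the gradient of $\tilde F(\cdot,\omega)$ at $z$ is the corresponding pair $(-a,\hat a)$. In any coordinates with $Z=\{\psi=0\}$, we can therefore write
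\[
\tilde F=d(z,0)+\psi\cdot\beta(z,\psi,\omega)
\]
with $\beta$ smooth. The $\psi$-components of $(-a,b)$ are affine coordinates on $\N_z$, so $\beta(z,0,\cdot)$ is a diffeomorphism from $S$ onto an ellipsoid $b(z)+A(z)^TS^{n-2}$. Put $W(z,r,\vartheta)=\min_\omega\vartheta\cdot\beta(z,r\vartheta,\omega)$. At $r=0$ the minimizer is unique and nondegenerate, and the minimum is $b(z)\cdot\vartheta-|A(z)\vartheta|$. By the implicit function theorem and compactness, $W$ is smooth for small $r$.
\end{proof}

A ridge carries two line fields, tangent to the fibers of its two projections. Let $X$ and $Y$ be nonvanishing vector fields spanning them, with $X$ fixing the first point and $Y$ fixing the second. We count $X$ and $Y$ as brackets of length one. The span of the brackets up to a given length does not depend on the choice of $X$ and $Y$.

\begin{theorem}[Bracket test]\label{thm:bracket}
Let $f$ be a profile of order $\delta$ such that $K$ has negative type. Let $Z$ be a ridge through $z_0=(p,q)$, and let $m\ge2$. If the brackets of $X$ and $Y$ of length less than $m$ do not span $T_{z_0}Z$, then $\delta\le1/m$.
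\end{theorem}

\begin{proof}
We apply \eqref{CS} to two oscillating densities, one near $p$ and one near $q$, whose phases almost agree on $Z$. Two auxiliary facts are deferred to Lemmas \ref{lem:phase} and \ref{lem:fourier}.

\emph{Step 1: the phase.} Choose a function $t$ on $Z$ with $t(z_0)=0$ and $Xt,Yt\ne0$, and rescale the fields so that $Xt=Yt=1$. Both $(x,t)$ and $(y,t)$ are then coordinates on $Z$, so $Z$ is given by $y=g_t(x)$ for a smooth family of local diffeomorphisms $g_t$. We use $g_0$ to give the neighborhoods of $p$ and $q$ the same coordinates, centered at $0$. Then $g_0$ is the identity. Flowing from $(x,0)$ along $X$ for time $t$, and then along $Y$ for time $-t$, leads to $(g_t(x),0)$.

Let $\tilde u$ be the function given by Lemma \ref{lem:phase}, and set $u(x)=\tilde u(x,0)$. The Taylor coefficients of $\tilde u$ along a composition of flows are words in $X,Y$ applied to $\tilde u$. So for each fixed $j$,
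\begin{equation}\label{flat}
u\big(g_{t_j}\circ\dots\circ g_{t_1}(0)\big)=O\big(\max_i|t_i|^m\big).
\end{equation}
Since $X\tilde u(z_0)=0$, we have $Du(0)\neq0$. By \eqref{flat}, $Du(0)$ annihilates the nonzero vector $\partial_tg_t(0)|_{t=0}$. We may thus choose the common coordinates so that $u(x)=x_n$ and so that this vector has nonzero first component.

\emph{Step 2: the supports.} Fix $0<\eps<1/4$ and an integer $J>nm/\eps$. Constants below may depend on these choices. Let $\rho\downarrow0$, and put
\[
h=\rho^{m-1},\qquad\lambda=\rho^{-m+\eps}.
\]
Let $\Omega_0$ be the open ball of radius $h$ about $0$, and let $\Omega_{j+1}$ be the open $h$-neighborhood of $\bigcup_{|t|\le\rho}g_t(\Omega_j)$. These sets increase. Each point of $\Omega_{3J}$ is within $Ch$ of a point $g_{t_{3J}}\circ\dots\circ g_{t_1}(0)$ with all $|t_i|\le\rho$. In particular $\Omega_{3J}$ has diameter $O(\rho)$. The $x$-gradient of $u(g_t(x))-u(x)$ is $O(|t|)$, so \eqref{flat} gives
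\begin{equation}\label{coherent}
\lambda\,|u(g_t(x))-u(x)|\le C\lambda(\rho^m+\rho h)=O(\rho^\eps)\qquad\text{for }x\in\Omega_{3J},\ t=O(\rho).
\end{equation}
The volumes satisfy $|\Omega_{3J}|/|\Omega_0|\le\rho^{-nm}$ for small $\rho$. By the pigeonhole principle, there is $j\le3J-3$ with
\begin{equation}\label{pigeon}
|\Omega_{j+3}|\le\rho^{-\eps}|\Omega_j|.
\end{equation}

Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and $|\partial^\alpha\chi_i|\le C_\alpha h^{-|\alpha|}$, such that $\chi_1$ equals $1$ on $\Omega_j$ and is supported in $\Omega_{j+1}$, while $\chi_2$ equals $1$ on $\Omega_{j+2}$ and is supported in $\Omega_{j+3}$. Define $\tilde\chi_i$ by
\[
\tilde\chi_i(x)e^{i\lambda x_n}=(-i\lambda^{-1}\partial_n)^N\big(\chi_i(x)e^{i\lambda x_n}\big).
\]
Then $\tilde\chi_i=\chi_i+O(\rho^{1-\eps})$, and $\tilde\chi_i$ obeys the same support conditions and derivative bounds as $\chi_i$. Our test measures are $\mu=\tilde\chi_1(x)e^{i\lambda x_n}dx$ near $p$ and $\nu=\tilde\chi_2(y)e^{i\lambda y_n}dy$ near $q$. Both have total mass zero.

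\emph{Step 3: the diagonal terms.} Using a smooth cutoff at scale $1/\lambda$, split $K(x,x')$ into a part supported in $|x-x'|\le2/\lambda$ and a part supported in $|x-x'|\ge1/\lambda$. The first part is $O(\lambda^{-\delta})$. In the second we integrate by parts $N$ times in $x_n$, which by \eqref{diag} replaces it with a kernel bounded by $C\lambda^{-N}|x-x'|^{\delta-N}$. Both bounds have integral $O(\lambda^{-n-\delta})$ in $x'$ over their supports. The same argument applies near $q$, and so
\begin{equation}\label{upper}
B(\mu,\mu)+B(\nu,\nu)\le C\lambda^{-n-\delta}|\Omega_{j+3}|.
\end{equation}

\emph{Step 4: the cross term.} By our choice of coordinates, $z=(x,y_1)$ parametrizes $Z$. Let $y(z)$ be the second point of the corresponding pair, and write $y=y(z)+(0,\psi)$. Since $f'>0$, the kernel $K$ has an expansion of the form \eqref{ridge} in the coordinates $(z,\psi)$. We have $h^{-1}=\lambda^{1-\eta}$ for a fixed $\eta\in(0,1)$, so we may integrate in $\psi$ using Lemma \ref{lem:fourier}. This gives
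\[
-B(\mu,\nu)=\lambda^{-n}\iint_{|y_1|\le C\rho}\tilde\chi_1(x)\,e^{i\lambda(x_n-y_n(z))}\Big(c(z)\overline{\tilde\chi_2(y(z))}+o(1)\Big)\,dy_1\,dx,
\]
where $c$ is continuous and positive. On the region of integration $y(z)=g_t(x)$ with $t=O(\rho)$, so the exponential is $1+o(1)$ by \eqref{coherent}. Also $\tilde\chi_2=\chi_2+o(1)$, and \eqref{pigeon} gives $\int|\tilde\chi_1-\chi_1|=O(\rho^{1-2\eps})\int\chi_1$. Hence
\[
-\lambda^nB(\mu,\nu)=\iint\chi_1(x)\chi_2(y(z))c(z)\,dy_1\,dx+o\Big(\rho\int\chi_1\Big).
\]
For $x$ in the support of $\chi_1$ and $|t|\le\rho$, we have $\chi_2(g_t(x))=1$. These values of $t$ correspond to an interval of $y_1$ of length comparable to $\rho$. Therefore, for some $c_0>0$ and all small $\rho$,
\[
|B(\mu,\nu)|\ge c_0\lambda^{-n}\rho\,|\Omega_j|.
\]
Combining this with \eqref{CS}, \eqref{pigeon} and \eqref{upper}, we obtain $\rho^{1+\eps}\le C\lambda^{-\delta}=C\rho^{(m-\eps)\delta}$. Thus $(m-\eps)\delta\le1+\eps$, and we let $\eps\to0$.
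\end{proof}

The first of the two deferred lemmas is a version of the construction of privileged coordinates in sub-Riemannian geometry \cite{Bel}.

\begin{lemma}\label{lem:phase}
If the brackets of $X,Y$ of length less than $m$ do not span $T_{z_0}Z$, then there is a smooth function $\tilde u$ near $z_0$ with $\tilde u(z_0)=0$ and $D\tilde u(z_0)\ne0$, such that $(P\tilde u)(z_0)=0$ for every word $P$ in $X,Y$ of length less than $m$.
\end{lemma}

\begin{proof}
In the free Lie algebra on $X,Y$, let $\mathfrak f_j$ be the span of the brackets of length at most $j$. Working upwards in $j$, choose a basis of $\mathfrak f_{m-1}$ that contains a basis of each $\mathfrak f_j$, and that consists of elements $H_1,\dots,H_s$ vanishing at $z_0$ and elements $E_1,\dots,E_r$ with independent values at $z_0$. By hypothesis $r<\dim Z$. Reordering factors as in the Poincar\'e--Birkhoff--Witt theorem expresses every word of length less than $m$ as a linear combination of monomials $H^\beta E^\alpha$. Those with $\beta\ne0$ vanish at $z_0$ when applied to any function. For the others, $(E^\alpha\tilde u)(z_0)$ is a partial derivative at the origin of $\tilde u(e^{t_rE_r}\circ\dots\circ e^{t_1E_1}z_0)$. These points form a submanifold of dimension $r$. Take for $\tilde u$ any function with nonzero differential that vanishes on it.
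\end{proof}

\begin{lemma}\label{lem:fourier}
Let $k(z,\psi)$ have an expansion of the form \eqref{ridge}, and let $e\in\R^{n-1}$ be a unit vector. Fix $0<\eta<1$. Suppose that $\chi$ is supported in a fixed small ball about $0$, and that $|\partial^\alpha\chi|\le C_\alpha\lambda^{(1-\eta)|\alpha|}$. Then as $\lambda\to\infty$,
\[
\int_{\R^{n-1}}k(z,\psi)\chi(\psi)e^{-i\lambda\psi\cdot e}\,d\psi=\lambda^{-n}\big(c(z)\chi(0)+o(1)\big),
\]
uniformly in $\chi$ and locally uniformly in $z$, where $c$ is continuous and positive.
\end{lemma}

\begin{proof}
The affine part $k(z,0)+b(z)\cdot\psi$ contributes less than any power of $\lambda^{-1}$, by repeated integration by parts. We may thus assume that it is zero. Substituting $\psi=w/\lambda$ turns the integral into $\lambda^{-n}\int F(w)e^{-iw\cdot e}dw$, where
\[
F(w)=|w|\,W(z,|w|/\lambda,w/|w|)\,\chi(w/\lambda).
\]
Put $F_0(w)=-\chi(0)|A(z)w|$. Then $F-F_0\to0$ locally uniformly, and so do all its derivatives away from $0$. Since $|w|\le\lambda$ on the support of $F$, the derivatives of order $l$ of both functions are $O(|w|^{1-\eta l})$ for $|w|\ge1$. Cut off a neighborhood of the origin, and on the rest integrate by parts $l>n/\eta$ times. Dominated convergence shows that the Fourier transform of $F-F_0$ at $e$ tends to zero, with the required uniformity. Away from the origin, the distributional Fourier transform of $-|w|$ on $\R^{n-1}$ is $c_n|\xi|^{-n}$ with $c_n>0$. So the formula holds with $c(z)=c_n|\det A(z)|^{-1}|A(z)^{-T}e|^{-n}$.
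\end{proof}

\section{Applications to energy optimization and fractional Brownian fields}

A \emph{fractional Brownian field} on $M$ with Hurst index $H$ is a centered Gaussian field $(\xi_x)_{x\in M}$ with $\E(\xi_x-\xi_y)^2=d(x,y)^{2H}$. By Schoenberg's theorem \cite{Sch}, it exists if and only if $d^{2H}$ has negative type. On round spheres this happens exactly for $H\le1/2$; see Istas \cite{Istas}.

Earlier obstructions mostly concern $H=1/2$. In that case a closed manifold of dimension at least two must be simply connected \cite{HKM,Venet}, and Kokkendorff \cite{Kok} showed that round spheres are the only examples among compact symmetric spaces. For arbitrary $H$, Venet \cite{VenetCyl} excluded cylinders and Riemannian products with a minimal closed geodesic. Feragen, Lauze and Hauberg \cite{FLH} studied the kernels $\exp(-c\,d^\delta)$ under the assumption that they are positive definite for all $c>0$.

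Let $L_m$ be the dimension of the free $m$-step nilpotent Lie algebra on two generators. By Witt's formula, the sequence $L_1,L_2,\dots$ begins $2,3,5,8,14,23,41$. Define
\[
m_n:=\min\{m:L_m\ge n+1\}.
\]
The first values are as follows.
\[
\begin{array}{c|cccccc}
n&2&3\text{--}4&5\text{--}7&8\text{--}13&14\text{--}22&23\text{--}40\\\hline
m_n&2&3&4&5&6&7
\end{array}
\]
Brackets of length $j\ge2$ are spanned by the $2^{j-2}$ right-nested brackets ending in $[X,Y]$. Hence $L_m\le2^{m-1}+1$, and $m_n\ge1+\log_2n$.

\begin{theorem}\label{thm:main}
Let $M$ be a complete Riemannian manifold of dimension $n\ge2$, and let $f$ be a profile of order $\delta>1/m_n$. If $f(d)$ has negative type, then either $M$ is a round sphere, or $M$ has no cut points and so is diffeomorphic to $\R^n$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dim}, each $\Sigma_p$ has dimension less than $2$. If $n=2$, then $\delta>1/2$ and the dimension is less than $1$. If neither alternative holds, Theorem \ref{thm:structure} therefore provides a ridge. It has dimension $n+1$, whereas the brackets of length less than $m_n$ span at most $L_{m_n-1}\le n$ dimensions. Theorem \ref{thm:bracket} gives $\delta\le1/m_n$, a contradiction.
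\end{proof}

\begin{corollary}\label{cor:main}
Let $M$ be a closed Riemannian manifold of dimension $n\ge2$, and let $\delta>1/m_n$. (This holds whenever $\delta>0$ and $n\ge2^{1/\delta}$.) The following are equivalent.
\begin{enumerate}
\item[a)] $G_\delta$ has a maximizer with full support.
\item[b)] $d^\delta$ has negative type, that is, $M$ carries a fractional Brownian field with Hurst index $\delta/2$.
\item[c)] $\exp(-c\,d^\delta)$ is a positive definite kernel for some $c>0$.
\item[d)] $M$ is a round sphere and $\delta\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
That a) implies b) is a standard fact, valid for every $\delta>0$ (compare \cite{BMV}). Indeed, let $\mu$ be a maximizer with full support, and let $\varphi$ be a bounded real function with $\int\varphi\,d\mu=0$. Averaging the inequalities $G_\delta((1\pm s\varphi)\mu)\le G_\delta(\mu)$ for small $s$ gives $\iint d(x,y)^\delta\varphi(x)\varphi(y)\,d\mu\,d\mu\le0$. Every finitely supported real measure of mass zero is a weak limit of such measures $\varphi\mu$.

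That b) implies c) is due to Schoenberg \cite{Sch}. If c) holds, then $1-\exp(-c\,d^\delta)$ has negative type, so $M$ is a round sphere by Theorem \ref{thm:main}. As $\Sigma_p$ contains the antipode of $p$, Lemma \ref{lem:dim} gives $\delta\le1$. Finally, under d) the uniform measure is a maximizer by \cite{BDM}; see also \cite[Theorem 4.1]{Tan}.
\end{proof}

\begin{remark}
Lemma \ref{lem:dim} gives a geometric counterpart to the explanation of the phase transition in \cite{Tan}. The cut locus of a point on the sphere has dimension zero, and $\delta=1$ is the exponent at which the bound $2-2\delta$ reaches zero. The Euclidean distance is smooth at antipodal pairs, so it does not meet this obstruction, and its uniform phase lasts until $\delta=2$.
\end{remark}

\section{Applications to phase transitions on homogeneous manifolds}

Suppose now that $M$ is compact and that its isometry group acts transitively. The uniform measure $\sigma$ then has constant potential, so
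\[
G_\delta(\mu)-G_\delta(\sigma)=\iint d^\delta\,d(\mu-\sigma)\,d(\mu-\sigma).
\]
Together with the first paragraph of the previous proof, this shows that $\sigma$ is a maximizer exactly when $d^\delta$ has negative type. Bilyk, Matzke and Nathe \cite{BMN} asked for the exponent at which $\sigma$ stops being optimal on projective spaces. They allow negative exponents as well, which we do not consider. For positive exponents, we can answer the question on every compact homogeneous manifold of dimension at least two.

\begin{theorem}\label{thm:homog}
Let $M$ be a compact homogeneous Riemannian manifold of dimension $n\ge2$, and let $\delta>0$. The uniform measure maximizes $G_\delta$ if and only if
\begin{enumerate}
\item[a)] $M$ is a round sphere and $\delta\le1$, or
\item[b)] $M$ is a round real projective plane and $\delta\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Round spheres are covered by \cite{BDM}. On the projective plane, Theorem \ref{thm:main} excludes $\delta>1/2$, and Lemma \ref{lem:rp2} below covers $\delta\le1/2$. It remains to derive a contradiction if $d^\delta$ has negative type on any other $M$. By Theorem \ref{thm:bracket} with $m>1/\delta$, the brackets of $X$ and $Y$ must then span the tangent space of any ridge through any pair $(p,q)$.

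The only other compact homogeneous surfaces are flat tori. Take $q-p$ in the interior of an edge of the Voronoi cell, corresponding to a lattice vector $e$. Near $(p,q)$ we have $d(x,y)=\min(|y-x|,|y-x-e|)$, so $\{2\ip{y-x,e}=|e|^2\}$ is a ridge. On it, $X$ and $Y$ may be taken to be constant fields. They commute, which is a contradiction.

Now let $n\ge3$. By Lemma \ref{lem:dim}, Theorem \ref{thm:structure} applies. By homogeneity, $\U$ meets every $S_pM$.

\emph{Step 1: a nonzero Killing field has no zeros.} Suppose that such a field $\zeta$ vanishes at $p$, and take a ridge $Z$ through some $(p,q)\in\Phi(\U)$. Let $(x,y)\in Z$ with $\zeta(x)=0$. The flow $\phi_t$ of $\zeta$ rotates the round sphere $\Gamma(x,y)$ onto $\Gamma(x,\phi_ty)$. Since $n\ge3$, a round hypersphere in $S_xM$ meets its image under any small rotation. A common vector has only one cut point, so $\phi_ty=y$ for small $t$, and $\zeta(y)=0$. By symmetry, the conditions $\zeta(x)=0$ and $\zeta(y)=0$ are equivalent on $Z$. The zero set of $\zeta$ near $p$ is a submanifold of positive codimension. Its preimage in $Z$ is therefore a submanifold of positive codimension to which both $X$ and $Y$ are tangent. Their brackets cannot span, a contradiction.

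\emph{Step 2: $M$ is a semisimple group.} By Step 1, the identity component of the isometry group is a covering space of $M$. We claim that $M$ is simply connected. If not, join two distinct lifts of $p$ at minimal distance by a segment in the universal cover. Its midpoint is no closer to any other lift of $p$. So its two halves project to minimizing geodesics from $p$ to some point $q$ that are not homotopic with fixed endpoints. This contradicts Lemma \ref{lem:conn}. Hence $M$ is a compact simply connected Lie group with a left-invariant metric, and its Lie algebra is semisimple. Let $p$ be the identity.

\emph{Step 3: a choice of $q$.} There are infinitely many $q$ with $(p,q)\in\Phi(\U)$. The spheres $\Gamma(p,q)$ are pairwise disjoint, so at most one of them is a great sphere. The same holds for the spheres $\Gamma(q,p)$, which are left translates of $\Gamma(p,q^{-1})$. Choose $q$ for which neither is great. Then
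\[
\Gamma:=\Gamma(p,q)=\{a\in S_pM:\ip{a,V}=1\}\quad\text{for some $V$ with }|V|>1.
\]
If $(0,w)\neq0$ is tangent to $Z$, then $\ip{\hat a,w}$ is constant on $\Gamma$, and it is nonzero because $\Gamma(q,p)$ is not great. Since $\tau=d\circ\Phi$, Theorem \ref{thm:structure} shows that $\Gamma$ is a regular level component of $\tau|_{S_pM}$. So at $a\in\Gamma$, the differential of $\tau|_{S_pM}$ is $\varphi(a)\ip{V,\cdot}$, where $\varphi$ is nonzero and has constant sign.

\emph{Step 4: $\ad_V$ is skew.} Let $\dot\tau$ be the derivative of $\tau$ along the geodesic flow. For $a\in\Gamma$, the curve $\Phi(\gamma_a'(t))$ lies in $Z$ and has initial velocity $(a,(1+\dot\tau(a))\hat a)$. Apply Theorem \ref{thm:structure}c) to this velocity, once with $a$ and once with another $a'\in\Gamma$, and subtract. As all four vectors have unit length, the result is
\[
(1+\dot\tau(a))\,|\hat a-\hat a'|^2=|a-a'|^2.
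\]
Exchanging $a$ and $a'$ shows that $\dot\tau$ is constant on $\Gamma$.

In the left trivialization, geodesics satisfy Euler's equation $\ip{\dot a,V}=Q(a)$, where $Q(a):=\ip{a,[a,V]}$. Since $\tau$ is left-invariant, $\dot\tau=\varphi Q$ on $\Gamma$. So on $\Gamma$, the function $Q$ is everywhere positive, everywhere negative, or identically zero. Write $a=V/|V|^2+r\omega$, with $r>0$ fixed and $\omega$ a unit vector orthogonal to $V$. Then
\[
Q(a)=r\ip{V,[\omega,V]}/|V|^2+r^2\ip{\omega,[\omega,V]}.
\]
The average over $\omega$ is $-r^2\operatorname{tr}(\ad_V)/(n-1)=0$. Therefore $Q$ vanishes on $\Gamma$, and so do its odd and even parts in $\omega$. This says that $\ad_V$ is skew. It is nonzero by semisimplicity. Conjugation by $\exp(tV)$ is thus a nontrivial flow of isometries fixing $p$, which contradicts Step 1.
\end{proof}

\begin{lemma}\label{lem:rp2}
On the round projective plane, $d^\delta$ has negative type for $0<\delta\le1/2$.
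\end{lemma}

\begin{proof}
Lowering the exponent preserves negative type \cite{Sch}, so let $\delta=1/2$. We lift the kernel to $(\arccos|\ip{x,y}|)^{1/2}$ on $S^2$. By the Funk--Hecke formula, it suffices to show that
\[
I_l:=\int_0^1(\arccos u)^{1/2}P_l(u)\,du\le0
\]
for even $l\ge2$, where $P_l$ is the Legendre polynomial. The Legendre function $Q_l(z)=\frac12\int_{-1}^1\frac{P_l(u)}{z-u}du$ is real on $(1,\infty)$, is $O(|z|^{-l-1})$ at infinity, has a logarithmic singularity at $1$, and satisfies $\operatorname{Im}Q_l(u+i0)=-\frac\pi2P_l(u)$ for $|u|<1$. For $t>0$, we also have
\[
Q_l(\cosh t)=\int_t^\infty\frac{e^{-(l+1/2)r}\,dr}{\sqrt{2\cosh r-2\cosh t}},\qquad
Q_l(i\sinh t)=(-i)^{l+1}\int_t^\infty\frac{e^{-(l+1/2)r}\,dr}{\sqrt{2\sinh r-2\sinh t}}.
\]
The first formula is classical \cite[Section 7.4]{Leb}, and the second is its analytic continuation from $t$ to $t+i\pi/2$.

By Cauchy's theorem in the first quadrant, $(\arccos z)^{1/2}Q_l(z)$ has the same integral along the positive real and imaginary axes. On the boundary of this quadrant, $\arccos(\cosh t)=-it$ and $\arccos(i\sinh t)=\pi/2-it$. The square roots of these numbers have imaginary parts $-\sqrt{t/2}$ and $-\sqrt{g(t)/2}$, where $g(t)=\sqrt{t^2+\pi^2/4}-\pi/2$. Taking imaginary parts, and using that $l$ is even, we get
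\[
\pi I_l\le\int_0^\infty e^{-(l+1/2)r}\left(\int_0^r\frac{\sqrt{g(t)}\cosh t\,dt}{\sqrt{\sinh r-\sinh t}}-\int_0^r\frac{\sqrt t\,\sinh t\,dt}{\sqrt{\cosh r-\cosh t}}\right)dr.
\]
Substitute $\sinh t_1=s\sinh r$ in the first inner integral, and $\cosh t_2-1=s(\cosh r-1)$ in the second. The expression in parentheses becomes
\[
\sqrt{\sinh r}\int_0^1\Big(\sqrt{g(t_1)}-\sqrt{t_2\tanh(r/2)}\Big)\frac{ds}{\sqrt{1-s}}.
\]
We have $t_1\le t_2\le r$, because $\sinh t_2=(\cosh t_2-1)/\tanh(t_2/2)\ge s\sinh r$. It is therefore enough to check that $g(t)\le t\tanh(t/2)$. This follows from
\[
\Big(t\tanh\frac t2+\frac\pi2\Big)^2-t^2-\frac{\pi^2}4=\frac{t}{\cosh^2(t/2)}\Big(\frac\pi2\sinh t-t\Big)\ge0.\qedhere
\]
\end{proof}

\begin{remark}
Numerical experiments reported in \cite[Remark 1.1]{BMN} suggested that the uniform phase extends at least to $\delta=0.59$ on $\mathbb{RP}^2$ and to $\delta=0.125$ on $\mathbb{RP}^3$. Theorem \ref{thm:homog} shows that it does not. Our obstructions appear only at sufficiently small scales, so a computation with finitely many harmonic coefficients can miss them.
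\end{remark}

\section{Discussion}

Several ideas used above come from other subjects. Steps 1 and 2 in the proof of Theorem \ref{thm:structure} follow Warner's analysis of the regular conjugate locus \cite{War}, together with the classical envelope argument. The dimension of cut loci of smooth metrics was studied by Itoh and Tanaka \cite{IT}. The principle behind Theorem \ref{thm:bracket}, that brackets govern the smoothing of averages over curves, is due to Christ, Nagel, Stein and Wainger \cite{CNSW} and Seeger \cite{See}. What we have added is that negative type forces such a family of curves to appear in the cut locus, and that the resulting bound on $\delta$ tends to zero with the dimension.

We have not settled the case of an inhomogeneous closed manifold with $0<\delta\le1/m_n$. For $n\ge3$ we know of no example in this range, and we expect that there is none. By Lemma \ref{lem:dim} and Theorems \ref{thm:structure} and \ref{thm:bracket}, this would follow from a purely geometric statement: on a closed manifold satisfying the hypotheses of Theorem \ref{thm:structure}, there is a ridge with a point at which the brackets of $X$ and $Y$ fail to span. Section 5 proves this statement in the homogeneous case.

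\end{document}
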